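\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\HS}{{\mathfrak S_2}}
\newcommand{\Fr}{{\mathrm F}}
\newcommand{\eres}{\eta_{\mathrm{res}}}
\newcommand{\ola}{\overline\lambda_{m-1}}
\newcommand{\ula}{\underline\lambda_{M+1}}
\newcommand{\sig}{\boldsymbol\sigma}

\title{A short proof of guaranteed \emph{a posteriori} bounds\\
for eigenvalue clusters and their density matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
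\noindent
Canc\`es, Dusson, Maday, Stamm, and Vohral\'ik proved guaranteed and efficient
error bounds for conforming finite element approximations of a cluster of
Laplace eigenvalues and of its spectral projector, under gap conditions and,
in part, a non-orthogonality assumption. We give a short proof of their theorem
and of the abstract error equivalences behind it. The upper bounds follow from
one splitting of the error into two sums, and the lower bounds from Bessel's
inequality and an identity for two Gram matrices. A gap condition is still
required, but the non-orthogonality assumption disappears and the explicit
constants decrease. The only non-elementary input is the
polynomial-degree-robust stability of local flux reconstructions, which we
quote, as the original proof does, for efficiency only. For planewave
discretizations with a bounded potential $V\ge1$, we obtain the analogous
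bounds with an additional factor depending on $V$, and show that this factor
cannot be omitted.
\end{abstract}

\tableofcontents

\section{Introduction}

When eigenvalues of an elliptic operator coincide or nearly coincide, the
individual eigenvectors are unstable. The natural object to approximate is then
the orthogonal projector onto their span, called the density matrix, and one
wishes to bound its error by computable quantities.

Residual bounds for invariant subspaces go back to Davis and Kahan~\cite{DK}.
For finite elements, estimators for clusters were developed
in~\cite{GO,BGO,LV,GGHO,GP}, among others. Extending their work~\cite{C17} on
simple eigenvalues, Canc\`es, Dusson, Maday, Stamm, and
Vohral\'ik~\cite[Theorems~5.3 and~5.6]{C20} obtained the following result. Let
$\lambda_m,\dots,\lambda_M$ be a cluster of eigenvalues of the Dirichlet
Laplacian, with density matrix $\gamma^0$, and let $\lambda_{ih}$ and
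$\gamma_h$ be conforming finite element approximations of degree $p$. Under gap
conditions, an estimator $\eta$ computed from equilibrated fluxes satisfies
\begin{equation}\label{eq:intro}
 0\le\sum_{i=m}^M(\lambda_{ih}-\lambda_i)\le\eta^2,\qquad
 \big\||\nabla|(\gamma^0-\gamma_h)\big\|_\HS\le\eta
 \le C\big\||\nabla|(\gamma^0-\gamma_h)\big\|_\HS .
\end{equation}
Here $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm, and $C$ is independent of
$h$ and $p$ as long as the gap conditions hold uniformly. There is a general
estimator (Case~I) and one with leading constant $1$ under elliptic regularity
(Case~II). In~\cite{C20}, Case~I and the last inequality
in~\eqref{eq:intro} require moreover that no nonzero vector of the exact
eigenspace be orthogonal to the discrete one. This is because the proofs rotate
the discrete eigenvectors into optimal alignment with the exact ones, compare
the error of the rotated basis with that of the density matrix, and estimate
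the resulting non-diagonal matrix of Lagrange multipliers.

In this article we prove~\eqref{eq:intro} without any of these three steps. Let
$X$ be the energy of the discrete eigenvectors outside the exact eigenspace.
There is a second sum $Y\ge0$ such that the squared energy error of the density
matrix is $X+Y$, while the error in the sum of the eigenvalues is $X-Y$. The
latter is nonnegative by the min--max principle. Hence
\begin{equation}\label{eq:idea}
 X\le\big\||\nabla|(\gamma^0-\gamma_h)\big\|_\HS^2\le 2X ,
\end{equation}
and $X$ can be compared with the residual term by term. For efficiency one must
also bound the part of the residual inside the exact eigenspace. Bessel's
inequality does this well enough for~\eqref{eq:intro}, and the matrix
identity~\eqref{eq:gram} shows that this part is of higher order.
Table~\ref{tab} lists the correspondence with~\cite{C20}, whose statements we
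number as in the arXiv version.

The closest short argument known to us is that of Giani, Grubi\v si\'c, Hakula,
and Ovall~\cite[Theorem~2.2]{GGHO}. It contains the formula $X-Y$ and the
comparison of $X$ with the residual, and therefore already gives a short proof
of the eigenvalue bound in Case~I. That theorem does not treat the energy error
of the density matrix, Case~II, or efficiency. Given the formula $X-Y$, the
formula $X+Y$ is equivalent to an identity in~\cite[Lemma~3.1]{C20}. What we
add is the use of~\eqref{eq:idea} in place of the alignment, and the short
proofs of~\eqref{eq:one} and Theorem~\ref{th:lower}. Our Bessel step is a
variant of an estimate of Knyazev~\cite{Kn}. The spectral expansion of the
residual, its splitting at the boundary of the cluster, and the standard flux
and duality arguments are as in~\cite{C20}. All of this is proved below; no
result of~\cite{C20} or~\cite{GGHO} is assumed.

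\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Result of~\cite{C20} & Here & Change\\
\hline
Theorem 4.1, Lemma 4.7 & Theorem~\ref{th:upper} & same bounds\\
Theorem 4.5, first bound & Theorem~\ref{th:upper} & smaller constant\\
Theorem 4.5, second bound & Theorem~\ref{th:upper}
 & non-orthogonality and quartic term removed\\
Theorem 4.6 & Theorem~\ref{th:lower}
 & non-orthogonality removed, smaller remainder\\
Theorems 5.3 and 5.6 & Theorem~\ref{th:main}
 & non-orthogonality removed, smaller estimators\\
Theorems 5.9 and 5.10 & Theorem~\ref{th:pw}
 & additional factor; see Appendix~\ref{app}\\
\hline
\end{tabular}
\caption{The results of~\cite{C20} and their counterparts.}\label{tab}
\end{table}

Section~\ref{sec:set} fixes the setting. Section~\ref{sec:exp} expands the
errors and the residuals, and Section~\ref{sec:equiv} compares them.
Section~\ref{sec:FE} proves the main result, Theorem~\ref{th:main}.
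Section~\ref{sec:PW} and Appendix~\ref{app} concern planewaves and are not
needed for it.

\section{Setting}\label{sec:set}

We work in the abstract framework of~\cite{C20}.

\subsection{The continuous problem}

Let $\HH$ be a real separable Hilbert space with inner product $(\cdot,\cdot)$
and norm $\|\cdot\|$. Let $A$ be a positive definite self-adjoint operator with
compact resolvent; an operator that is merely bounded below is first shifted.
Fix an orthonormal basis $(\varphi_k)_{k\ge1}$ with
$A\varphi_k=\lambda_k\varphi_k$ and $0<\lambda_1\le\lambda_2\le\cdots$. The
energy inner product on $D(A^{1/2})$ is
\[
 a(v,w):=(A^{1/2}v,A^{1/2}w)=\sum_{k\ge1}\lambda_k(v,\varphi_k)(w,\varphi_k).
\]
The cluster is indexed by $I:=\{m,\dots,M\}$ and has $J:=M-m+1$ elements. Its
density matrix $\gamma^0$ is the orthogonal projector onto the span of
$(\varphi_k)_{k\in I}$. We write $\|T\|_\HS^2=\sum_k\|T\varphi_k\|^2$ for an
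operator $T$, and $\|\cdot\|_\Fr$ for the Frobenius norm of a matrix.

\subsection{The discrete problem}

Let $V_h\subset D(A^{1/2})$ have finite dimension at least $M$. The discrete
eigenvectors $\varphi_{ih}\in V_h$ are orthonormal and satisfy
\begin{equation}\label{eq:disc}
 a(\varphi_{ih},v_h)=\lambda_{ih}(\varphi_{ih},v_h)\qquad\forall v_h\in V_h,
\end{equation}
with $\lambda_{1h}\le\lambda_{2h}\le\cdots$. The min--max principle gives
$\lambda_i\le\lambda_{ih}$. Let $\gamma_h$ be the orthogonal projector onto the
span of $(\varphi_{ih})_{i\in I}$.

\begin{assumption}[Gap condition]\label{as:gap}
We are given a number $\ula$ with $\lambda_{Mh}<\ula\le\lambda_{M+1}$ and, if
$m>1$, a number $\ola$ with $\lambda_{m-1}\le\ola<\lambda_{mh}$.
\end{assumption}

This is Assumption~4.2 of~\cite{C20}, where $\ola=\lambda_{(m-1)h}$. That paper
also assumes $\lambda_{m-1}<\lambda_m$ and $\lambda_M<\lambda_{M+1}$, so that
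$\gamma^0$ does not depend on the chosen basis. Our statements hold for any
choice. We use the same constants as~\cite{C20}:
\[
 c_h:=\max\bigg\{\frac{\ola}{\lambda_{mh}-\ola},
                 \frac{\ula}{\ula-\lambda_{Mh}}\bigg\},\qquad
 \tilde c_h:=\max\bigg\{\frac{(\ola)^{1/2}}{\lambda_{mh}-\ola},
                 \frac{(\ula)^{1/2}}{\ula-\lambda_{Mh}}\bigg\},
\]
where the first entries are omitted if $m=1$, and
$\bar c_h:=\max\{(\lambda_{Mh}/\lambda_1-1)^2,1\}$. The last constant is
defined without Assumption~\ref{as:gap}.

\section{Errors and residuals}\label{sec:exp}

In this section we express all quantities through the overlaps
\[
 w_{ki}:=(\varphi_k,\varphi_{ih}),\qquad
 q_k:=\sum_{i\in I}w_{ki}^2=\|\gamma_h\varphi_k\|^2\in[0,1]
 \qquad(k\ge1,\ i\in I).
\]

\subsection{Eigenvalue and density matrix errors}

The three errors to be estimated are
\[
 E_\lambda:=\sum_{i\in I}(\lambda_{ih}-\lambda_i)\ge0,\qquad
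 E_0:=\|\gamma^0-\gamma_h\|_\HS,\qquad
 E_1:=\|A^{1/2}(\gamma^0-\gamma_h)\|_\HS .
\]

\begin{lemma}[Splitting of the errors]\label{lem:split}
Set
\[
 S:=\sum_{k\notin I}q_k,\qquad X:=\sum_{k\notin I}\lambda_kq_k,\qquad
 Y:=\sum_{k\in I}\lambda_k(1-q_k).
\]
Then $S=\sum_{k\in I}(1-q_k)$, and
\begin{equation}\label{eq:split}
 E_\lambda=X-Y,\qquad E_1^2=X+Y,\qquad E_0^2=2S .
\end{equation}
In particular, $0\le Y\le X$ and $Y\le\lambda_MS$.
\end{lemma}

\begin{proof}
Parseval's identity and~\eqref{eq:disc} give
$\sum_kq_k=\sum_{i\in I}\|\varphi_{ih}\|^2=J$ and
$\sum_k\lambda_kq_k=\sum_{i\in I}a(\varphi_{ih},\varphi_{ih})
=\sum_{i\in I}\lambda_{ih}$. These are the formulas for $S$ and $E_\lambda$.
Since $T:=\gamma^0-\gamma_h$ is self-adjoint with range in $D(A^{1/2})$,
\[
 E_s^2=\sum_{j,k}\lambda_k^s(T\varphi_j,\varphi_k)^2
      =\sum_k\lambda_k^s\|T\varphi_k\|^2\qquad(s=0,1).
\]
Finally, $\|T\varphi_k\|^2$ equals $\|\gamma_h\varphi_k\|^2=q_k$ for
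$k\notin I$, and $\|(1-\gamma_h)\varphi_k\|^2=1-q_k$ for $k\in I$.
\end{proof}

\subsection{Residuals and their norms}

For $i\in I$, let $r_i:=\lambda_{ih}A^{-1}\varphi_{ih}-\varphi_{ih}$. This is
the Riesz representative of the residual:
\begin{equation}\label{eq:riesz}
 a(r_i,v)=\lambda_{ih}(\varphi_{ih},v)-a(\varphi_{ih},v)
 \qquad\forall v\in D(A^{1/2}).
\end{equation}
Since $(r_i,\varphi_k)=(\lambda_{ih}/\lambda_k-1)w_{ki}$, we have
\begin{equation}\label{eq:res}
 R_s^2:=\sum_{i\in I}\|A^{s/2}r_i\|^2
 =\sum_{k\ge1}\sum_{i\in I}\lambda_k^s
   \Big(1-\frac{\lambda_{ih}}{\lambda_k}\Big)^2w_{ki}^2\qquad(s=0,1).
\end{equation}

\begin{remark}[Cluster residual]
The results of~\cite{C20} are stated in terms of the operator
$\mathrm{Res}(\gamma_h)=A^{1/2}\gamma_h
-A^{-1/2}(A^{1/2}\gamma_h)^*A^{1/2}\gamma_h$. It vanishes on $\ker\gamma_h$
and, by~\eqref{eq:disc}, maps $\varphi_{ih}$ to $-A^{1/2}r_i$ for $i\in I$.
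Thus $R_1=\|\mathrm{Res}(\gamma_h)\|_\HS$ and
$R_0=\|A^{-1/2}\mathrm{Res}(\gamma_h)\|_\HS$.
\end{remark}

\section{Equivalence of errors and residuals}\label{sec:equiv}

We now compare~\eqref{eq:split} with~\eqref{eq:res}.

\subsection{Upper bounds}

\begin{theorem}[Upper bounds for the errors]\label{th:upper}
We have
\begin{gather}
 E_1^2-\lambda_ME_0^2\le E_\lambda\le E_1^2,\label{eq:eig}\\
 E_1^2\le R_1^2+\big(\lambda_{Mh}+\tfrac12\lambda_M\big)E_0^2.\label{eq:one}
\end{gather}
Under Assumption~\ref{as:gap}, we also have
\begin{equation}\label{eq:gapped}
 E_1^2\le2c_h^2R_1^2,\qquad E_0^2\le2c_h^2R_0^2,\qquad
 E_0^2\le2\tilde c_h^2R_1^2 .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:split}, $E_1^2-E_\lambda=2Y$ lies between $0$ and
$2\lambda_MS=\lambda_ME_0^2$, which is~\eqref{eq:eig}.

For the other bounds, keep only the terms $k\notin I$ in~\eqref{eq:res}. Since
$\lambda_k(1-\lambda_{ih}/\lambda_k)^2\ge\lambda_k-2\lambda_{Mh}$, we get
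$X\le R_1^2+2\lambda_{Mh}S$. Adding $Y\le\lambda_MS$ gives~\eqref{eq:one}.

The functions $|1-\lambda_{ih}/t|$ and $t^{1/2}|1-\lambda_{ih}/t|$ decrease for
$0<t<\lambda_{ih}$ and increase for $t>\lambda_{ih}$. Under
Assumption~\ref{as:gap}, their values at $t=\lambda_k$, $k\notin I$, are
therefore at least $1/c_h$ and $1/\tilde c_h$, respectively. Hence
$X\le c_h^2R_1^2$, $S\le c_h^2R_0^2$, and $S\le\tilde c_h^2R_1^2$. As
$E_1^2\le2X$ and $E_0^2=2S$, this proves~\eqref{eq:gapped}.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}[Lower bounds for the errors]\label{th:lower}
With no gap assumption,
\begin{equation}\label{eq:lower}
 R_1^2\le\bar c_hE_1^2+\frac1{\lambda_m}
 \min\Big\{\lambda_{Mh}E_1^2,\ \big(E_1^2+\tfrac12\lambda_ME_0^2\big)^2\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Since $0<\lambda_{ih}/\lambda_k\le\lambda_{Mh}/\lambda_1$, the terms
$k\notin I$ of $R_1^2$ in~\eqref{eq:res} add up to at most
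$\bar c_hX\le\bar c_hE_1^2$. The terms $k\in I$ add up to at most
$\|B\|_\Fr^2/\lambda_m$, where
\[
 B_{ki}:=(\lambda_{ih}-\lambda_k)w_{ki}
 =a\big(\varphi_{ih},(\gamma_h-\gamma^0)\varphi_k\big)\qquad(k,i\in I);
\]
the equality uses~\eqref{eq:disc} with $v_h=\gamma_h\varphi_k$. The vectors
$\lambda_{ih}^{-1/2}\varphi_{ih}$ are $a$-orthonormal, so Bessel's inequality
gives the first bound,
\[
 \|B\|_\Fr^2\le\lambda_{Mh}\sum_{k\in I}
 \|A^{1/2}(\gamma_h-\gamma^0)\varphi_k\|^2\le\lambda_{Mh}E_1^2 .
\]

For the second, let $W:=(w_{ki})_{k,i\in I}$,
$\Lambda:=\operatorname{diag}(\lambda_k)_{k\in I}$, and
$\Lambda_h:=\operatorname{diag}(\lambda_{ih})_{i\in I}$. Then
\begin{equation}\label{eq:gram}
 B=W\Lambda_h-\Lambda W
  =W\underbrace{(\Lambda_h-W^T\Lambda W)}_{=:F}
   -\underbrace{(1-WW^T)}_{=:G}\Lambda W .
\end{equation}
The matrix $F$ has entries $\sum_{k\notin I}\lambda_kw_{ki}w_{kj}$, so it is a
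Gram matrix with trace $X$. The matrix $G$ is the Gram matrix in $\HH$ of the
vectors $(1-\gamma_h)\varphi_k$, $k\in I$, and has trace $S$. In particular
$G\ge0$, so $W$ has operator norm at most $1$. The Frobenius norm of a positive
semidefinite matrix is at most its trace, whence
$\|B\|_\Fr\le X+\lambda_MS\le E_1^2+\frac12\lambda_ME_0^2$.
\end{proof}

\begin{remark}[Comparison of the remainders]\label{rem:comp}
The right-hand side of~\eqref{eq:lower} is at most
$\bar c_hE_1^2+(2E_1^4+\frac12\lambda_M^2E_0^4)/\lambda_m$. The bound
in~\cite[Theorem~4.6]{C20} is at least
$\bar c_hE_1^2+6(E_1^4+\lambda_M^2E_0^4)/\lambda_m$, so it follows
from~\eqref{eq:lower}.
\end{remark}

\section{Computable \emph{a posteriori} error bounds}

It remains to replace $R_1$ and $R_0$ by computable quantities.

\subsection{Finite elements for the Laplace operator}\label{sec:FE}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a Lipschitz polygon or polyhedron,
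$\HH=L^2(\Omega)$, and $A=-\Delta$ with $D(A^{1/2})=H_0^1(\Omega)$. Thus
$a(v,w)=(\nabla v,\nabla w)$ and $|\nabla|=A^{1/2}$. Let $\mathcal T_h$ be a
matching simplicial mesh of size $h$ with shape-regularity parameter
$\kappa_{\mathcal T}$, and let
$V_h=\mathbb P_p(\mathcal T_h)\cap H_0^1(\Omega)$, $p\ge1$.

For a vertex $z$, let $\psi_z$ be its hat function and $\omega_z$ its patch.
Let $\mathbf V_h^z\subset\mathbf H(\mathrm{div},\omega_z)$ consist of the
fields that lie elementwise in
$\mathbf{RTN}_{p+1}:=[\mathbb P_{p+1}]^d+\mathbf x\,\mathbb P_{p+1}$ and have
zero normal trace on $\partial\omega_z$ if $z\in\Omega$, and on
$\partial\omega_z\setminus\partial\Omega$ if $z\in\partial\Omega$. Let
$H_*^1(\omega_z)$ consist of the functions in $H^1(\omega_z)$ that have zero
mean if $z\in\Omega$, and vanish on the faces in $\partial\Omega$ containing
$z$ if $z\in\partial\Omega$.

\subsubsection{Estimate of the residual norm}

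We quote two facts about patches. Neither involves an eigenvalue problem, and
both are quoted in~\cite{C20} as well. Their constants depend only on $d$ and
$\kappa_{\mathcal T}$. First, the Poincar\'e--Friedrichs inequality
gives~\cite[Lemma~3.12]{EV15}
\begin{equation}\label{eq:PF}
 \|\nabla(\psi_zv)\|_{\omega_z}\le C_{\rm cont,PF}\|\nabla v\|_{\omega_z}
 \qquad\forall v\in H_*^1(\omega_z).
\end{equation}
Second, let $\boldsymbol\tau$ be elementwise in $\mathbf{RTN}_{p+1}$ and let
$g$ be elementwise in $\mathbb P_{p+1}$, with $(g,1)_{\omega_z}=0$ if
$z\in\Omega$. Then the following minimum is over a nonempty set, and
\begin{equation}\label{eq:st}
 \min_{\substack{\mathbf v\in\mathbf V_h^z\\ \nabla\cdot\mathbf v=g}}
 \|\boldsymbol\tau+\mathbf v\|_{\omega_z}
 \le C_{\rm st}
 \sup_{\substack{v\in H_*^1(\omega_z)\\ \|\nabla v\|_{\omega_z}=1}}
 \big\{(g,v)_{\omega_z}-(\boldsymbol\tau,\nabla v)_{\omega_z}\big\}.
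\end{equation}
This is due to Braess, Pillwein, and Sch\"oberl~\cite[Theorem~7]{BPS} for $d=2$
and to Ern and Vohral\'ik~\cite{EV20} for $d=3$; see
\cite[Proposition~3.1]{CFV} for general boundary patches. (Where these
references impose a zero normal trace on further faces of a boundary patch, the
minimum can only be larger.)

\begin{definition}[Equilibrated fluxes]\label{def:flux}
For $i\in I$, let $\sig_i^z$ be the minimizer in~\eqref{eq:st} for
\[
 \boldsymbol\tau=\psi_z\nabla\varphi_{ih},\qquad
 g=\lambda_{ih}\varphi_{ih}\psi_z-\nabla\varphi_{ih}\cdot\nabla\psi_z,
\]
extended by zero. For $z\in\Omega$, the condition $(g,1)_{\omega_z}=0$
is~\eqref{eq:disc} with $v_h=\psi_z$. Set
\[
 \sig_i:=\sum_z\sig_i^z,\qquad
 \eres^2:=\sum_{i\in I}\|\nabla\varphi_{ih}+\sig_i\|^2 .
\]
\end{definition}

The next lemma is the usual equilibration argument of~\cite{PS,BPS,EV15}.

\begin{lemma}[Fluxes and residuals]\label{lem:flux}
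With $K:=(d+1)C_{\rm st}C_{\rm cont,PF}$, we have $R_1\le\eres\le KR_1$.
\end{lemma}

\begin{proof}
Since $\sum_z\psi_z=1$, the field $\sig_i\in\mathbf H(\mathrm{div},\Omega)$ has
divergence $\lambda_{ih}\varphi_{ih}$. By~\eqref{eq:riesz} and Green's formula,
$\|\nabla r_i\|^2=-(\nabla\varphi_{ih}+\sig_i,\nabla r_i)$, so $R_1\le\eres$.

For the data of Definition~\ref{def:flux}, the expression in braces
in~\eqref{eq:st} equals $(\nabla r_i,\nabla(\psi_zv))_{\omega_z}$,
by~\eqref{eq:riesz}. Using~\eqref{eq:PF} and the fact that each simplex lies in
$d+1$ patches, we find
\begin{align*}
 \|\nabla\varphi_{ih}+\sig_i\|^2
 &\le(d+1)\sum_z\|\psi_z\nabla\varphi_{ih}+\sig_i^z\|_{\omega_z}^2\\
 &\le(d+1)C_{\rm st}^2C_{\rm cont,PF}^2\sum_z\|\nabla r_i\|_{\omega_z}^2
 =K^2\|\nabla r_i\|^2.\qedhere
\end{align*}
\end{proof}

\subsubsection{The main theorem}

Below, $\eta$ and $\eta_{L^2}$ are the estimators of~\cite{C20}, and
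$\eta_\star$ is the smaller estimator that our proof produces.

\begin{theorem}[Guaranteed and efficient bounds]\label{th:main}
Let Assumption~\ref{as:gap} hold, and consider either of the following cases.

\smallskip\noindent{\bf Case I} {\rm(no further assumption).} Set
\[
 \eta_\star^2:=2c_h^2\eres^2,\qquad
 \eta^2:=\big(2c_h^2+2\lambda_{Mh}\tilde c_h^4\eres^2\big)\eres^2,\qquad
 \eta_{L^2}:=\sqrt2\,\tilde c_h\eres .
\]
{\bf Case II} {\rm(elliptic regularity).} Suppose that, for some
$0<\delta\le1$ and all $i\in I$, the function $\zeta_i:=A^{-1}r_i$ lies in
$H^{1+\delta}(\Omega)$ and satisfies
\[
 \min_{v_h\in V_h}\|\nabla(\zeta_i-v_h)\|
 \le C_{\rm I}h^\delta|\zeta_i|_{H^{1+\delta}(\Omega)},\qquad
 |\zeta_i|_{H^{1+\delta}(\Omega)}\le C_{\rm S}\|r_i\| .
\]
With $\varepsilon:=C_{\rm I}C_{\rm S}h^\delta$, set
\[
 \eta_\star^2:=(1+3\lambda_{Mh}c_h^2\varepsilon^2)\eres^2,\qquad
 \eta^2:=(1+4\lambda_{Mh}c_h^2\varepsilon^2)\eres^2,\qquad
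 \eta_{L^2}:=\sqrt2\,c_h\varepsilon\eres .
\]
Then, in both cases,
\begin{gather}
 0\le E_\lambda\le E_1^2\le\eta_\star^2\le\eta^2,\qquad
 E_0\le\eta_{L^2},\label{eq:rel}\\
 \eres^2\le K^2\Big[\bar c_hE_1^2
 +\lambda_m^{-1}\big(E_1^2+\tfrac12\lambda_ME_0^2\big)^2\Big],\label{eq:eff1}\\
 \eta\le CE_1.\label{eq:eff2}
\end{gather}
The constant $C$ depends only on $K$, $J$, $\lambda_1$, $\lambda_{M+1}$, an
upper bound for $c_h$, and, in Case~II, an upper bound for $\varepsilon$. It
does not otherwise depend on $h$ or $p$.
\end{theorem}

\begin{proof}
In Case~I, \eqref{eq:rel} follows from~\eqref{eq:eig}, \eqref{eq:gapped}, and
$R_1\le\eres$.

In Case~II we use the Aubin--Nitsche argument. By~\eqref{eq:disc}
and~\eqref{eq:riesz}, $r_i$ is $a$-orthogonal to $V_h$. With the minimizing
$v_h$, we thus get
$\|r_i\|^2=a(\zeta_i-v_h,r_i)\le\varepsilon\|r_i\|\,\|\nabla r_i\|$. Hence
\begin{equation}\label{eq:AN}
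 R_0\le\varepsilon R_1\le\varepsilon\eres ,
\end{equation}
and~\eqref{eq:gapped} gives $E_0\le\eta_{L^2}$. By~\eqref{eq:one},
$E_1^2\le\eres^2+\frac32\lambda_{Mh}\eta_{L^2}^2=\eta_\star^2$. Together
with~\eqref{eq:eig}, this is~\eqref{eq:rel}.

Lemma~\ref{lem:flux} and the second entry of the minimum in~\eqref{eq:lower}
give~\eqref{eq:eff1}. The first entry gives, since
$\lambda_{Mh}<\lambda_{M+1}$,
\[
 \eres^2\le K^2\Big(\bar c_h+\frac{\lambda_{Mh}}{\lambda_m}\Big)E_1^2
 \le 2K^2\Big(\frac{\lambda_{M+1}}{\lambda_1}\Big)^2E_1^2 .
\]
For~\eqref{eq:eff2}, it remains to bound the factor multiplying $\eres^2$ in
the definition of $\eta^2$. This is immediate in Case~II. In Case~I, we have
$\tilde c_h^2\le c_h^2/\lambda_1$, and the last display bounds $\eres$ because
$E_1^2\le2X\le2\sum_{i\in I}\lambda_{ih}\le2J\lambda_{M+1}$.
\end{proof}

In view of Remark~\ref{rem:comp}, this contains Theorems~5.3 and~5.6
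of~\cite{C20}.

\begin{remark}[Dependence on the gap]
The dependence of $C$ on $c_h$ is implicit in~\cite{C20} and cannot be avoided.
Indeed, if $\eres\ne0$, then $\eta\to\infty$ as $\ula\downarrow\lambda_{Mh}$,
while the error does not change.
\end{remark}

\begin{remark}[Dependence on the cluster]
In Case~II, the factor $\bar c_h$, which grows with the index of the cluster,
can be dropped on fine meshes. Splitting~\eqref{eq:res} into $k>M$ and $k\le M$
gives $R_1^2\le X+\lambda_MR_0^2$ under Assumption~\ref{as:gap}.
By~\eqref{eq:AN}, it follows that $\eres^2\le2K^2E_1^2$ whenever
$\lambda_M\varepsilon^2\le\frac12$.
\end{remark}

\subsection{Planewaves for a Schr\"odinger operator}\label{sec:PW}

Let $\HH$ be the real $L^2$ space of the torus $\mathbb R^d/L\mathbb Z^d$. Let
$A=-\Delta+V$ with $V$ bounded and $V\ge1$, and let $A_0:=1-\Delta$. The space
$V_h$ consists of the real trigonometric polynomials whose wavevectors have
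length at most $2\pi N/L$. The strong residuals
$\rho_i:=\lambda_{ih}\varphi_{ih}-A\varphi_{ih}=Ar_i$ lie in $\HH$, and we now
set $\eres^2:=\sum_{i\in I}\|A_0^{-1/2}\rho_i\|^2$.

\begin{theorem}[Bounds for planewaves]\label{th:pw}
Let Assumption~\ref{as:gap} hold, and let $\theta$ be an upper bound for the
operator norm of $A_0A^{-1}$; one may always take $\theta=\|V\|_\infty$. Then
\eqref{eq:rel}--\eqref{eq:eff2} hold for the estimators of Case~II, with
$K:=\|V\|_\infty^{1/2}$ and $\varepsilon:=\theta L/(2\pi N)$.
\end{theorem}

\begin{proof}
As $A\ge1$, the operator $A_0A^{-1}=1-(V-1)A^{-1}$ has norm at most
$\|V\|_\infty$. Inverting $A_0\le A\le K^2A_0$ gives $R_1\le\eres\le KR_1$.
By~\eqref{eq:disc}, $\rho_i$ is orthogonal to $V_h$, so
\[
 \|r_i\|=\|(A_0A^{-1})^*A_0^{-1}\rho_i\|\le\theta\|A_0^{-1}\rho_i\|
 \le\varepsilon\|A_0^{-1/2}\rho_i\| .
\]
Thus $R_0\le\varepsilon\eres$. The proof of Theorem~\ref{th:main} uses no other
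property of $\eres$.
\end{proof}

Theorems~5.9 and~5.10 of~\cite{C20} state the bounds by $\eta$ and
$\eta_{L^2}$ with $\theta=1$. As noted in~\cite[Remark~3.5]{Bo}, their proof
uses $A^2\ge A_0^2$, which does not follow from $A\ge A_0$. If $A^2\ge A_0^2$
does hold, then $\theta=1$ is admissible and we recover those theorems.
Appendix~\ref{app} shows that the upper bounds with $\theta=1$ are false in
general.

\section{Conclusion}

The finite element bounds of~\cite{C20} follow from the two identities
$E_\lambda=X-Y$ and $E_1^2=X+Y$, two estimates of one $J\times J$ matrix, and
the standard theory of equilibrated fluxes. The eigenvectors are never aligned,
so no non-orthogonality assumption arises. The bounds of Case~I are therefore
guaranteed under Assumption~\ref{as:gap} alone.

\appendix
\section{The factor $\theta$ in Theorem~\ref{th:pw} cannot be omitted}
\label{app}

Take $d=1$, $L=2\pi$, $m=M=1$, and $\underline\lambda_2=2$, which is a lower
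bound for $\lambda_2$ because $A\ge A_0$. We construct $N$ and a bounded
$V\ge1$ such that $\lambda_{1h}<2$ and
\begin{equation}\label{eq:false}
 \lambda_{1h}-\lambda_1>\big(1+4\lambda_{1h}c_h^2N^{-2}\big)\eres^2 .
\end{equation}
Thus $E_\lambda\le\eta^2$ fails for $\theta=1$. By~\eqref{eq:eig}
and~\eqref{eq:one}, so do $E_1\le\eta$ and $E_0\le\eta_{L^2}$. We start from a
potential with two Dirac masses, a solvable model also used in~\cite{CD}.

Let $b_k:=\cos(k\pi/3)$, so that $b_k^2=1$ if $3\mid k$ and $b_k^2=\frac14$
otherwise. For $0<t<1$, the partial fraction expansion of the cotangent gives
\[
 f(t):=\sum_{k\in\mathbb Z}\frac{b_k^2}{k^2-t}
 =-\frac{\pi}{4\sqrt t}\Big(\cot(\pi\sqrt t)+\cot\frac{\pi\sqrt t}3\Big).
\]
We have $f'>0$ and $f(9/16)=0$. Keeping only the terms $|k|\le1$ shows that
$f''(9/16)\ge2\cdot16^3(\frac1{686}-\frac1{729})>0$. Fix $t$ slightly below
$9/16$, so that $f(t)<0<f''(t)$, and put
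\[
 \alpha:=-1/f(t)>0,\qquad V:=1+\pi\alpha(\delta_{\pi/3}+\delta_{-\pi/3}).
\]
In the basis $e^{\mathrm ikx}/\sqrt{2\pi}$, the operator
$A\colon H^1\to H^{-1}$ acts on even functions by
\[
 \widehat{Av}_k=(1+k^2)\hat v_k+\alpha b_k\sum_jb_j\hat v_j .
\]
Hence $\hat v_k=b_k/(k^2-t)$ defines an eigenvector with eigenvalue $1+t<2$,
and so $\lambda_1=1+t$.

Let $f_N$ be the sum defining $f$, restricted to $|k|\le N$, and let
$t_N\in(0,1)$ solve $f_N(t_N)=f(t)$. Then $t_N\downarrow t$. In the same way,
$\lambda_{1h}=1+t_N$, with eigenvector $(b_k/(k^2-t_N))_{|k|\le N}$. This
vector has squared norm $f_N'(t_N)$, and its residual has coefficients $b_k$
for $|k|>N$ and zero otherwise. Therefore
\[
 \eres^2=\frac{g_N}{f_N'(t_N)},\qquad
 g_N:=\sum_{|k|>N}\frac{b_k^2}{1+k^2}\asymp N^{-1}.
\]
Moreover, $f(t_N)-f(t)=f(t_N)-f_N(t_N)=g_N+O(N^{-3})$ and
$f_N'(t_N)=f'(t_N)+O(N^{-3})$. It follows that
$E_\lambda=t_N-t\asymp N^{-1}$ and, by Taylor's formula,
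\[
 \eres^2=\frac{f(t_N)-f(t)}{f'(t_N)}+O(N^{-3})
 =E_\lambda-\frac{f''(t)}{2f'(t)}E_\lambda^2+O(N^{-3}).
\]
Since $c_h=2/(1-t_N)$ is bounded, the right-hand side of~\eqref{eq:false} is
$\eres^2+O(N^{-3})$. As $f''(t)>0$, \eqref{eq:false} holds for large $N$.

Fix such an $N$, and replace each Dirac mass $\delta_x$ by
$(2\nu)^{-1}\mathbf 1_{[x-\nu,x+\nu]}$. The new potential is bounded and at
least $1$. By the embedding $H^1\subset C^{1/2}$, the form $a(v,w)$ changes by
$O(\nu^{1/2})\|v\|_{H^1}\|w\|_{H^1}$. Consequently, as $\nu\to0$, the
eigenvalue $\lambda_1$, the simple eigenvalue $\lambda_{1h}$, its eigenvector
(up to sign), and $\eres$ all converge to the ones above. The strict
inequalities $\lambda_{1h}<2$ and~\eqref{eq:false} thus persist for small
$\nu>0$.\qed

\begin{thebibliography}{99}\small

\bibitem{BGO} R.~E. Bank, L.~Grubi\v si\'c, and J.~S. Ovall, \emph{A framework
for robust eigenvalue and eigenvector error estimation and Ritz value
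convergence enhancement}, Appl. Numer. Math., 66 (2013), pp.~1--29.

\bibitem{Bo} A.~Bordignon, E.~Canc\`es, G.~Dusson, G.~Kemlin, R.~A. Lainez
Reyes, and B.~Stamm, \emph{Fully guaranteed and computable error bounds on the
energy for periodic Kohn--Sham equations with convex density functionals},
arXiv:2409.11769.

\bibitem{BPS} D.~Braess, V.~Pillwein, and J.~Sch\"oberl, \emph{Equilibrated
residual error estimates are $p$-robust}, Comput. Methods Appl. Mech. Engrg.,
198 (2009), pp.~1189--1197.

\bibitem{CD} E.~Canc\`es and G.~Dusson, \emph{Discretization error cancellation
in electronic structure calculation: toward a quantitative study}, ESAIM Math.
Model. Numer. Anal., 51 (2017), pp.~1617--1636.

\bibitem{C17} E.~Canc\`es, G.~Dusson, Y.~Maday, B.~Stamm, and M.~Vohral\'ik,
\emph{Guaranteed and robust a posteriori bounds for Laplace eigenvalues and
eigenvectors: conforming approximations}, SIAM J. Numer. Anal., 55 (2017),
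pp.~2228--2254.

\bibitem{C20} E.~Canc\`es, G.~Dusson, Y.~Maday, B.~Stamm, and M.~Vohral\'ik,
\emph{Guaranteed a posteriori bounds for eigenvalues and eigenvectors:
multiplicities and clusters}, Math. Comp., 89 (2020), pp.~2563--2611;
arXiv:2008.04140.

\bibitem{CFV} T.~Chaumont-Frelet and M.~Vohral\'ik, \emph{Constrained and
unconstrained stable discrete minimizations for $p$-robust local
reconstructions in vertex patches in the de Rham complex}, arXiv:2208.05870.

\bibitem{DK} C.~Davis and W.~M. Kahan, \emph{The rotation of eigenvectors by a
perturbation. III}, SIAM J. Numer. Anal., 7 (1970), pp.~1--46.

\bibitem{EV15} A.~Ern and M.~Vohral\'ik, \emph{Polynomial-degree-robust a
posteriori estimates in a unified setting for conforming, nonconforming,
discontinuous Galerkin, and mixed discretizations}, SIAM J. Numer. Anal., 53
(2015), pp.~1058--1081.

\bibitem{EV20} A.~Ern and M.~Vohral\'ik, \emph{Stable broken $H^1$ and
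$H(\mathrm{div})$ polynomial extensions for polynomial-degree-robust potential
and flux reconstruction in three space dimensions}, Math. Comp., 89 (2020),
pp.~551--594.

\bibitem{GGHO} S.~Giani, L.~Grubi\v si\'c, H.~Hakula, and J.~S. Ovall,
\emph{A posteriori error estimates for elliptic eigenvalue problems using
auxiliary subspace techniques}, J. Sci. Comput., 88 (2021); arXiv:2009.06677.

\bibitem{GP} J.~Gopalakrishnan and G.~Pinochet-Soto, \emph{Reliable eigenspace
error estimation using source error estimators}, arXiv:2601.08051.

\bibitem{GO} L.~Grubi\v si\'c and J.~S. Ovall, \emph{On estimators for
eigenvalue/eigenvector approximations}, Math. Comp., 78 (2009), pp.~739--770.

\bibitem{Kn} A.~V. Knyazev, \emph{New estimates for Ritz vectors}, Math. Comp.,
66 (1997), pp.~985--995.

\bibitem{LV} X.~Liu and T.~Vejchodsk\'y, \emph{Fully computable a posteriori
error bounds for eigenfunctions}, arXiv:1904.07903.

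\bibitem{PS} W.~Prager and J.~L. Synge, \emph{Approximations in elasticity
based on the concept of function space}, Quart. Appl. Math., 5 (1947),
pp.~241--269.

\end{thebibliography}
\end{document}
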